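# On Evaluating Each Objective at Its Own Optimal Rate in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Conjugate gradient and accelerated methods for vector optimization problems (VOPs) evaluate all gradients at every iteration, so the hardest objective dictates how often the others are evaluated. We show that this coupling is unnecessary for convex objectives that can be evaluated separately. We propose a projection method in which objective $i$ has its own budget of $T_i$ evaluations. If prescribed objective levels are attainable within a known distance $R$, the method misses level $i$ by $O(L_iR^{1+\nu_i}T_i^{-(1+3\nu_i)/2})$. Here $L_i$ and $\nu_i$ are the Hölder constant and exponent of gradient $i$, and they need not be known. When they are known, counts of the same order give an approximately weak Pareto-optimal point of that ball without prescribed levels. If all objectives are smooth and strongly convex with known constants, a point within $\varepsilon$ of a Pareto-optimal point that dominates the start costs $O(\sqrt{\kappa_i}\log(1/\varepsilon))$ evaluations of objective $i$, where $\kappa_i$ is its own condition number. No count depends on the number of objectives or on the smoothness of the others. For deterministic methods, in high dimension, at small tolerances and with $\kappa_i\ge4$, all these counts are simultaneously optimal up to absolute factors.

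**Keywords:** Vector optimization; Pareto-optimality; Evaluation complexity; Heterogeneous objectives; Level method

**MSC:** 90C29; 90C25; 90C60; 65K05

## 1. Introduction

Since the work of Lucambio Pérez and Prudente [12], many conjugate gradient (CG) methods have been extended to vector optimization problems (VOPs). The aim is to retain their low memory and their economy in gradient evaluations.

Let us first recall the benchmarks for one objective. On a strongly convex quadratic with condition number $\kappa$, CG needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Accelerated methods achieve this order for all smooth strongly convex functions [15]. For a convex function whose gradient is $\nu$-Hölder with constant $L$, the optimal count on a ball of radius $R$ has order $(LR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ [6, 13, 14].

We consider the problem

$$\text{Minimize}_Q\ F(z),\qquad z\in X, \tag{1.1}$$

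where $F:\mathbb R^n\to\mathbb R^m$, the set $X\subset\mathbb R^n$ is closed and convex, and $Q$ is a finitely generated pointed cone with nonempty interior. We write $a\preccurlyeq_Q b$ if $b-a\in Q$, and $a\prec_Q b$ if $b-a\in\operatorname{int}(Q)$.

Descent methods solve (1.1) without asking for weights [5]. Yahaya, Kumam, Salisu and Timothy [19] developed five Wei–Yao–Liu CG methods of this kind and studied their global convergence. In their experiments they rescale the objectives and compare the methods by their function and gradient evaluations. This raises a basic question. *How many evaluations does each objective need, and must an easy objective pay for being optimized together with a hard one?* The question matters most when evaluation costs differ widely, as in the heterogeneous problems of Thomann and Eichfelder [17].

In the known accelerated methods, the easy objectives do pay. Tanabe, Fukuda and Yamashita [16] obtained the rate $O(1/k^2)$ with the largest Lipschitz constant. Chen, Tang and Yang [3] removed the effect of scaling and obtained a linear rate governed by $\sqrt{\max_j\kappa_j}$. Optimal methods for compositions of several functions appear in [13, 20]. All of these evaluate the objectives together.

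Separate counts are known for sums. Gradient sliding provides them for two summands [9, 10, 18], and a recursive version treats several summands by nested loops [7]. For a maximum of many functions from one class, the total count is studied in [2]. To our knowledge, separate optimal counts have not been obtained for VOPs.

We prove that a convex objective need not pay for the others.

1. Prescribed levels that are attainable within a known distance can be met, up to individual tolerances, with the single-objective number of evaluations for each objective. Nonsmooth, Hölder smooth and smooth strongly convex objectives may be mixed (Theorems 3.5 and 3.7).
2. For Hölder classes with known constants, the same counts give an approximately weak Pareto-optimal point of a given ball that dominates the starting point. They also suffice for sums with any number of terms (Theorem 3.8 and Corollary 3.9).
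3. If all objectives are smooth and strongly convex with known constants, the factor $\sqrt{\max_j\kappa_j}$ of [3] can be replaced by $\sqrt{\kappa_i}$ for objective $i$ (Theorem 3.10).

All constants are absolute. Theorem 4.2 gives matching lower bounds for deterministic methods in high dimension, at small tolerances and with $\kappa_i\geq4$.

Our algorithm builds on level methods [11], the aggregate half-space of restricted memory methods [1], and the accelerated level methods of Lan and coauthors [4, 8]. With equal budgets it is a variant of the latter. The new idea is to give each objective its own aggregate half-space and its own clock along one common averaged path. An objective can then interrupt its accelerated step at any moment without loss.

Section 2 collects definitions and elementary facts. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

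## 2. Preliminaries

Let $p_1,p_2,\dots$ be a finite list of generators of the dual cone of $Q$, and put $f_i=\langle p_i,F\rangle$. Comparing values of $F$ in the order $\preccurlyeq_Q$ amounts to comparing the values of every $f_i$. We therefore take $Q=\mathbb R^m_+$ and $F=(f_1,\dots,f_m)$ from now on. The norm is Euclidean, and $B(z,R)$ is the closed ball.

**Definition 2.1.** A point $\bar z\in X$ is *Pareto-optimal* if no $z\in X$ satisfies $F(z)\preccurlyeq_QF(\bar z)$ and $F(z)\ne F(\bar z)$. For $\varepsilon\in\operatorname{int}(Q)$, a point $\bar z\in D\subset X$ is *$\varepsilon$-weak Pareto-optimal in $D$* if no $z\in D$ satisfies $F(z)\prec_QF(\bar z)-\varepsilon$. We say that $\bar z$ *dominates* $z$ if $F(\bar z)\preccurlyeq_QF(z)$.

One *evaluation* of a convex function $f_i$ at $y$ returns $f_i(y)$ and a subgradient $g_i(y)$. It yields the affine minorant

$$\ell_i^y(z):=f_i(y)+\langle g_i(y),z-y\rangle .$$

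**Definition 2.2.** For $L\ge0$ and $\nu\in[0,1]$, we write $f_i\in\mathcal H(L,\nu)$ if $f_i$ is convex and

$$f_i(z)-\ell_i^y(z)\le\frac{L}{1+\nu}\|z-y\|^{1+\nu}\quad\text{for all }y,z. \tag{2.1}$$

For $L\ge\mu>0$, we write $f_i\in\mathcal S(L,\mu)$ if $f_i\in\mathcal H(L,1)$ and $f_i$ is $\mu$-strongly convex. The condition number is $\kappa=L/\mu$.

Inequality (2.1) holds when the gradient is $\nu$-Hölder with constant $L$. With $\nu=0$, it holds for every convex $(L/2)$-Lipschitz function.

**Definition 2.3.** A *goal set* is a closed convex set $A\subset\mathbb R^m$ with $A-Q=A$. Given $z_1\in X$ and $R>0$, it is *attainable* if $F(z)\in A$ for some $z\in X\cap B(z_1,R)$.

The main example is $A=c-Q$, where $c$ is a vector of desired levels. For a fixed starting point $z_1$, define

$$W(a):=\{z\mid\langle a-z_1,z-a\rangle\ge0\}.$$

Note that $W(z_1)=\mathbb R^n$. We end this section with two standard facts.

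**Lemma 2.4.** *(a) If $a$ is the projection of $z_1$ onto a closed convex set $P$, then $P\subset W(a)$. For any $a$ and any $z\in W(a)$,*

$$\|z-z_1\|^2\ge\|a-z_1\|^2+\|z-a\|^2. \tag{2.2}$$

*(b) If $f$ is $\mu$-strongly convex and $\sigma\in[0,1]$, then*

$$f((1-\sigma)w+\sigma z)\le(1-\sigma)f(w)+\sigma f(z)-\tfrac\mu2\sigma(1-\sigma)\|z-w\|^2.$$

*Its minimizer $z^*$ on $X$ satisfies $f(z)-f(z^*)\ge\frac\mu2\|z-z^*\|^2$ for all $z\in X$.*

## 3. Algorithm and Its Convergence Analysis

We first treat a given goal set, and then use the result to find Pareto-optimal points.

**Assumption 3.1.** Each $f_i$ belongs to some class $\mathcal H(L_i,\nu_i)$ and can be evaluated separately.

The input consists of $z_1\in X$, a radius $R>0$, a goal set $A$ and positive integers $N_1,\dots,N_m$. Put $\rho_i:=R/\sqrt{N_i}$.

The algorithm keeps a time $t\in[0,1]$, a point $v$, and the time average $x$ of the earlier points $v$. For each objective it stores an anchor $a_i$, a deadline $\tau_i$ and one linearization. To *refresh* objective $i$ means to set

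$$a_i:=v,\qquad \tau_i:=\min\Big\{\frac{k^2}{N_i^2}\ \Big|\ k\in\mathbb N,\ \frac{k^2}{N_i^2}>t\Big\},\qquad y_i:=\frac t{\tau_i}x+\Big(1-\frac t{\tau_i}\Big)v, \tag{3.1}$$

and to evaluate $f_i$ at $y_i$.

**Algorithm 1:**

**Step 0:** Set $t\leftarrow0$ and $x\leftarrow v\leftarrow z_1$. Refresh every objective.

**Step 1:** Form the closed convex set

$$P:=\big\{z\in X\mid(\ell_1^{y_1}(z),\dots,\ell_m^{y_m}(z))\in A\big\}\cap\bigcap_{i=1}^mW(a_i). \tag{3.2}$$

If $P\cap B(z_1,R)=\emptyset$, report "unattainable" and stop. Otherwise, let $v$ be the projection of $z_1$ onto $P$.

**Step 2:** If $\|v-a_i\|>\rho_i$ for some $i$, refresh all such objectives and go to **Step 1**.

**Step 3:** Let $t^+=\min_i\tau_i$. Set $x\leftarrow\frac t{t^+}x+(1-\frac t{t^+})v$, and then $t\leftarrow t^+$. If $t=1$, return $\hat z=x$. Otherwise, refresh all objectives with $\tau_i=t$ and go to **Step 1**.

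**Remark 3.2.** For $X=\mathbb R^n$ and $A=c-Q$, Step 1 is a quadratic program with $2m$ linear constraints. Its optimality conditions give

$$v-z_1=-\sum_i\alpha_ig_i(y_i)+\sum_i\beta_i(a_i-z_1),\qquad\alpha_i,\beta_i\ge0.$$

This resembles a CG recurrence with one nonnegative parameter per objective. Only $O(m)$ vectors are stored. Multiplying $f_i$ and $c_i$ by a positive number leaves $P$ unchanged, so a preliminary scaling such as [19, (4.1)] has no effect on the iterates.

The first lemma shows that the other objectives cannot force many evaluations of $f_i$.

**Lemma 3.3.** *Under Assumption 3.1, Algorithm 1 terminates. It evaluates $f_i$ at most $2N_i-1$ times, the first time at $z_1$. If it reports "unattainable", then $A$ is not attainable.*

*Proof.* Step 0 evaluates $f_i$ at $z_1$. Step 3 refreshes objective $i$ at most once at each time $k^2/N_i^2$ with $1\le k\le N_i-1$.

At every refresh after the first, the new anchor $a_i^+$ is the latest projection $v$. It lies in $W(a_i)\cap B(z_1,R)$, where $a_i$ is the old anchor. By (2.2),

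$$\|a_i^+-a_i\|^2\le\|a_i^+-z_1\|^2-\|a_i-z_1\|^2 .$$

The squared displacements of anchor $i$ therefore sum to at most $R^2$. Each refresh in Step 2 contributes more than $R^2/N_i$, so there are at most $N_i-1$ of them. This proves the count. Every return to Step 1 follows a refresh, so the algorithm terminates.

Now let $z\in X$ satisfy $F(z)\in A$. We show by induction that $z$ lies in every set $P$. It satisfies the first condition in (3.2), because $\ell_i^{y_i}\le f_i$ and $A-Q=A$. Each anchor is either $z_1$ or the projection of $z_1$ onto an earlier set $P$. Hence $z\in W(a_i)$ by Lemma 2.4(a). This proves the last assertion. ∎

Suppose that the algorithm returns a point. Each execution of Step 3 covers an interval $[t,t^+)$, and these intervals partition $[0,1)$. For $s$ in such an interval, let $v(s)$ and $\zeta_i(s)$ be the values of $v$ and $\ell_i^{y_i}(v)$ at the start of that execution. Then

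$$v(s)\in X\cap B(z_1,R),\qquad\zeta(s)\in A,\qquad t\,x(t)=\int_0^tv(s)\,ds, \tag{3.3}$$

where $x(t)$ is the value of $x$ at time $t$.

The next lemma shows that an interrupted step incurs an error proportional to the time it actually lasts.

**Lemma 3.4.** *Let Assumption 3.1 hold. Suppose objective $i$ is refreshed at time $t$. Let $t'>t$ be the next time at which it is refreshed, or $t'=1$ if there is none. If the deadline set at time $t$ is $k^2/N_i^2$, then*

$$t'f_i(x(t'))\le tf_i(x(t))+\int_t^{t'}\zeta_i(s)\,ds+(t'-t)\frac{L_i\rho_i^{1+\nu_i}}{1+\nu_i}\Big(\frac2k\Big)^{\nu_i}. \tag{3.4}$$

*Proof.* We omit the index $i$. Let $a,\tau,y$ be the data of the last refresh made at time $t$, and put $\ell=\ell^y$. We have $(k-1)^2/N^2\le t<t'\le\tau=k^2/N^2$. Hence $\theta:=1-t/\tau$ satisfies $0<\theta\le2/k$. Define

$$\bar v:=\frac1{t'-t}\int_t^{t'}v(s)\,ds,\qquad\bar y:=(1-\theta)x(t)+\theta\bar v.$$

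Step 3 is reached only when $\|v-a\|\le\rho$. Thus $\|\bar v-a\|\le\rho$, and (3.1) gives $\|\bar y-y\|\le\theta\rho$. Since $\ell$ is affine and $\ell\le f$, inequality (2.1) yields

$$\tau f(\bar y)\le tf(x(t))+(\tau-t)\Big[\ell(\bar v)+\frac{L\rho^{1+\nu}}{1+\nu}\theta^\nu\Big]. \tag{3.5}$$

Let $\sigma=(t'-t)/(\tau-t)\in(0,1]$. By (3.3),

$$t'=(1-\sigma)t+\sigma\tau,\qquad t'x(t')=(1-\sigma)t\,x(t)+\sigma\tau\bar y .$$

Convexity therefore gives

$$t'f(x(t'))\le(1-\sigma)tf(x(t))+\sigma\tau f(\bar y).$$

Substituting (3.5) and using $(t'-t)\ell(\bar v)=\int_t^{t'}\zeta(s)\,ds$, we obtain (3.4). ∎

**Theorem 3.5.** *Let Assumption 3.1 hold. Algorithm 1 evaluates each $f_i$ at most $2N_i-1$ times. Either it correctly reports that $A$ is unattainable, or it returns $\hat z\in X\cap B(z_1,R)$ with*

$$F(\hat z)-E\in A,\qquad E_i:=\frac{2L_iR^{1+\nu_i}}{N_i^{(1+3\nu_i)/2}}. \tag{3.6}$$

*In particular, if $c-Q$ is attainable and $A=c-Q$, then $f_i(\hat z)\le c_i+E_i$ for every $i$.*

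*Proof.* By Lemma 3.3 and (3.3), only (3.6) remains to be shown. Sum (3.4) over the intervals between the refresh times of objective $i$. Those with deadline $k^2/N_i^2$ have total length $(2k-1)/N_i^2$. By concavity of $s\mapsto s^{\nu_i}$,

$$\sum_{k=1}^{N_i}\frac{2k-1}{N_i^2}\Big(\frac2k\Big)^{\nu_i}\le\Big(\sum_{k=1}^{N_i}\frac{2(2k-1)}{kN_i^2}\Big)^{\nu_i}\le\Big(\frac4{N_i}\Big)^{\nu_i}.$$

Since $\rho_i=R/\sqrt{N_i}$ and $4^{\nu}/(1+\nu)\le2$ on $[0,1]$, we get

$$f_i(\hat z)\le\int_0^1\zeta_i(s)\,ds+E_i .$$

The vector $\int_0^1\zeta(s)\,ds$ is a convex combination of points of $A$. As $A-Q=A$, this proves (3.6). ∎

**Remark 3.6.** (a) The algorithm uses neither $L_i$ nor $\nu_i$. Hence (3.6) holds for every valid choice of these constants.

(b) Objectives with equal $N_i$ are always refreshed together. If the $N_i$ are powers of two, there are thus at most $4\max_iN_i$ projections in total.

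(c) The proofs only add inequalities between function values and multiply them by nonnegative numbers. Theorem 3.5 therefore also holds for differentiable vector-valued blocks $f_i$ that are convex with respect to arbitrary closed convex cones $Q_i$. In that case $Q=\prod_iQ_i$, and (2.1) is read in the order of $Q_i$ with a vector $L_i\in Q_i$.

Next, we show that a strongly convex objective keeps its linear rate even when other objectives are nonsmooth. Write $\ln^+s=\max\{0,\ln s\}$.

**Theorem 3.7.** *Let Assumption 3.1 hold with known constants, and let $f_i\in\mathcal S(L_i,\mu_i)$, with known $\mu_i$, for $i$ in an index set $I$. Suppose that $c-Q$ is attainable, and let $\varepsilon\in\operatorname{int}(Q)$. Then repeated runs of Algorithm 1 produce $\hat z\in X$ with $F(\hat z)\preccurlyeq_Qc+\varepsilon$. The number of evaluations of $f_i$ is at most*

$$4+8\Big(\frac{5L_iR^{1+\nu_i}}{\varepsilon_i}\Big)^{2/(1+3\nu_i)}\quad(i\notin I),\qquad\quad12\sqrt{\kappa_i}\Big(8+\ln^+\frac{\mu_iR^2}{\varepsilon_i}\Big)\quad(i\in I). \tag{3.7}$$

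*Proof.* Take $\nu_i=1$ for $i\in I$. Choose the smallest nonnegative integers $K_i,d_i$ such that

- for $i\notin I$: $K_i=0$ and $2^{d_i}\ge(5L_iR^{1+\nu_i}/\varepsilon_i)^{2/(1+3\nu_i)}$;
- for $i\in I$: $16^{K_i}\ge\mu_iR^2/\varepsilon_i$ and $2^{d_i}\ge8\sqrt{\kappa_i}$.

Put $J=\max_i(K_i+d_i)$, $R_j=4^{-j}R$, $w_0=z_1$ and $c^0=c$. Stage $j=0,\dots,J$ runs Algorithm 1 from $w_j$ with radius $R_j$ and goal set $c^j-Q$. Its output is $w_{j+1}$. Objective $i$ is treated in one of three ways.

- It is *strong* if $j<K_i$. We take $N_i=2^{d_i}$ and $c_i^{j+1}=c_i^j$.
- It is *relaxed* if $K_i\le j<K_i+d_i$. We take $N_i=2^{K_i+d_i-j}$ and $c_i^{j+1}=\max\{c_i^j,f_i(w_{j+1})\}$.
- It is *frozen* if $j\ge K_i+d_i$. We replace $f_i$ by its linearization at $w_{K_i+d_i}$, and take $N_i=1$ and $c_i^{j+1}=c_i^j$.

*Every stage returns a point.* We show by induction that some $z^j\in X\cap B(w_j,R_j)$ meets the levels $c^j$ for the objectives of stage $j$. Freezing only lowers a function, so it preserves this property. In particular, the claim holds for $j=0$.

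Assume the claim for $j$, and write $w=w_{j+1}$ and $r=R_{j+1}$. By Theorem 3.5, each strong objective satisfies

$$f_i(w)\le c_i+\frac{2L_iR_j^2}{64\kappa_i}=c_i+\frac{\mu_ir^2}2 .$$

Each relaxed or frozen objective meets its level $c_i^{j+1}$ at both $w$ and $z^j$. For a frozen objective this holds because an affine function has $E_i=0$.

Let $D=\|z^j-w\|$. If $D\le r$, take $z^{j+1}=z^j$. Otherwise take $z^{j+1}=w+\sigma(z^j-w)$ with $\sigma=r/D$. Convexity handles the relaxed and frozen objectives. For a strong objective, Lemma 2.4(b) gives

$$f_i(z^{j+1})\le c_i+\tfrac{\mu_i}2(1-\sigma)(r^2-rD)\le c_i .$$

This completes the induction.

*Accuracy.* Let $\hat z=w_{J+1}$ and $b_i=L_iR_{K_i}^{1+\nu_i}2^{-d_i(1+3\nu_i)/2}$. The choice of $K_i$ and $d_i$ gives $5b_i\le\varepsilon_i$. By (3.6), the relaxed stage $K_i+l$ raises level $i$ by at most $2b_i2^{-l(3+\nu_i)/2}$. These increases sum to at most $3.1\,b_i$.

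The frozen linearization meets the final level at $\hat z$. Moreover, $\|w_{j+1}-w_j\|\le R_j$ implies $\|\hat z-w_{K_i+d_i}\|\le\frac43R_{K_i}4^{-d_i}$. By (2.1), $f_i(\hat z)$ exceeds that linearization by at most $\frac43b_i$. Hence $f_i(\hat z)\le c_i+5b_i\le c_i+\varepsilon_i$.

*Evaluations.* The value $f_i(w_{j+1})$ needed to update a level comes from the first evaluation of the next stage. Freezing costs one evaluation. The total is therefore at most

$$K_i2^{d_i+1}+\sum_{l=1}^{d_i}2^{l+1}+1\le2^{d_i+1}(K_i+2).$$

The minimality of $K_i$ and $d_i$ now gives (3.7). ∎

We now drop the requirement that attainable levels be supplied.

**Theorem 3.8.** *Let Assumption 3.1 hold with known constants, and let $\varepsilon\in\operatorname{int}(Q)$. Let $\Psi:\mathbb R^m\to\mathbb R$ be convex and nondecreasing in each variable, with $\Psi(y+s\varepsilon)\le\Psi(y)+s$ for all $y$ and all $s\ge0$. Let $\Psi^*$ be the minimum of $\Psi\circ F$ on $X\cap B(z_1,R)$. Then one can compute $w\in X\cap B(z_1,R)$ and $\alpha\le\Psi^*$ with $\Psi(F(w))\le\alpha+1$, using at most*

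$$1+11\Big(\frac{4L_iR^{1+\nu_i}}{\varepsilon_i}\Big)^{2/(1+3\nu_i)} \tag{3.8}$$

*evaluations of each $f_i$.*

*Proof.* Put $b_i=2L_iR^{1+\nu_i}/\varepsilon_i$ and $\omega_i=2/(1+3\nu_i)\ge\frac12$. Choose an integer $J\ge0$ with $(3/2)^J\ge\max_ib_i$, and let $\delta_j=(3/2)^{J-j}$. We construct $w_j$ and $\alpha_j$ such that

$$\alpha_j\le\Psi^*,\qquad\Psi(F(w_j))\le\alpha_j+\delta_j. \tag{3.9}$$

Let $w_0$ minimize $\Psi(\ell_1^{z_1},\dots,\ell_m^{z_1})$ on $X\cap B(z_1,R)$, and let $\alpha_0$ be the minimum value. Then (3.9) holds for $j=0$ by (2.1).

For $j<J$, run Algorithm 1 from $z_1$ with radius $R$ and

$$A=\{y\mid\Psi(y)\le\alpha_j+\delta_j/3\},\qquad N_i=1+\lfloor(3b_i/\delta_j)^{\omega_i}\rfloor .$$

Then $E_i\le\varepsilon_i\delta_j/3$. If the report is "unattainable", set $\alpha_{j+1}=\alpha_j+\delta_j/3$ and $w_{j+1}=w_j$. Otherwise, set $\alpha_{j+1}=\alpha_j$ and let $w_{j+1}$ be the output. In both cases Theorem 3.5 gives (3.9) for $j+1$. We return $w=w_J$ and $\alpha=\alpha_J$.

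The evaluation at $z_1$ is shared by all runs. Run $j$ needs at most $2(N_i-1)$ further evaluations of $f_i$, and these sum to at most

$$2\sum_{k\ge1}\big(3b_i(2/3)^k\big)^{\omega_i}\le\frac{2(2b_i)^{\omega_i}}{1-\sqrt{2/3}}\le11(2b_i)^{\omega_i}.$$

This proves (3.8). ∎

**Corollary 3.9.** *Let Assumption 3.1 hold with known constants, and let $\varepsilon\in\operatorname{int}(Q)$. The counts (3.8) suffice for either of the following tasks:*

*(a) finding a point that dominates $z_1$ and is $\varepsilon$-weak Pareto-optimal in $X\cap B(z_1,R)$;*

*(b) minimizing $\sum_if_i$ on $X\cap B(z_1,R)$ to accuracy $\sum_i\varepsilon_i$.*

*Proof.* For (b), take $\Psi(y)=\sum_iy_i/\sum_i\varepsilon_i$.

For (a), take $\Psi(y)=\max_i(y_i-f_i(z_1))/\varepsilon_i$. Return $\hat z=w$ if $\alpha+1<0$, and $\hat z=z_1$ otherwise. Then $\Psi(F(\hat z))\le\min\{0,\Psi^*+1\}$, so $\hat z$ dominates $z_1$. A point $z\in X\cap B(z_1,R)$ with $F(z)\prec_QF(\hat z)-\varepsilon$ would satisfy $\Psi(F(z))<\Psi^*$, which is impossible. ∎

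Finally, we obtain the CG order of complexity for each objective separately.

**Theorem 3.10.** *Let Assumption 3.1 hold with $f_i\in\mathcal S(L_i,\mu_i)$ for all $i$, the constants being known. Let $z^*$ minimize*

$$G(z):=\max_i\frac{f_i(z)-f_i(z_1)}{\mu_i}$$

*on $X$. Then $z^*$ is Pareto-optimal and dominates $z_1$. Given $R>\varepsilon>0$ with $G(z^*)\ge-R^2/2$, one can find $\hat z\in X$ that dominates $z_1$ and satisfies $\|\hat z-z^*\|\le\varepsilon$, using at most*

$$8\sqrt{\kappa_i}\,\big\lceil5\ln(R/\varepsilon)\big\rceil \tag{3.10}$$

*evaluations of each $f_i$. The hypothesis on $G(z^*)$ holds whenever $R\ge\min_i\|\nabla f_i(z_1)\|/\mu_i$.*

*Proof.* The function $G$ is $1$-strongly convex, so $z^*$ exists and is unique. Any point of $X$ that dominates $z^*$ also minimizes $G$, and hence equals $z^*$. Thus $z^*$ is Pareto-optimal. It dominates $z_1$ because $G(z^*)\le G(z_1)=0$. The last assertion follows from $f_i(z)-f_i(z_1)\ge-\|\nabla f_i(z_1)\|^2/(2\mu_i)$.

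Put $\delta_j=(2/3)^jR^2/2$, $w_0=z_1$ and $\alpha_0=-\delta_0$. We maintain

$$\alpha_j\le G(z^*),\qquad G(w_j)\le\alpha_j+\delta_j\le0. \tag{3.11}$$

By Lemma 2.4(b), this implies $\|w_j-z^*\|\le\sqrt{2\delta_j}$. Run Algorithm 1 from $w_j$ with radius $\sqrt{2\delta_j}$, levels $c_i=f_i(z_1)+\mu_i(\alpha_j+\delta_j/3)$ and $N_i=\lceil\sqrt{12\kappa_i}\rceil$. Then $E_i=4L_i\delta_j/N_i^2\le\mu_i\delta_j/3$.

If the report is "unattainable", then $G(z^*)>\alpha_j+\delta_j/3$, and we set $\alpha_{j+1}=\alpha_j+\delta_j/3$ and $w_{j+1}=w_j$. Otherwise, the output $w_{j+1}$ satisfies $G(w_{j+1})\le\alpha_j+2\delta_j/3$, and we set $\alpha_{j+1}=\alpha_j$. In both cases (3.11) is preserved.

After $J=\lceil5\ln(R/\varepsilon)\rceil$ runs, we have $G(w_J)\le0$ and $\|w_J-z^*\|\le(2/3)^{J/2}R\le\varepsilon$. Each run evaluates $f_i$ at most $2N_i-1\le8\sqrt{\kappa_i}$ times. ∎

## 4. Lower Bounds and Comparison

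In this section we show that the counts above cannot be improved in order, even if all the other objectives are known explicitly. The scalar constructions are classical [6, 14, 15]. We recall them because the target level must be fixed before the method runs.

**Lemma 4.1.** *Fix $r>0$, an integer $T\geq0$ and the class parameters below, and let $n$ be large enough. Consider deterministic methods that evaluate a function $H$ on $\mathbb R^n$ at most $T$ times and return a point $\hat z$.*

*(a) Let $L>0$. There are numbers $\gamma$ and $\Lambda>0$ such that, for every method, some $\Lambda$-Lipschitz $H\in\mathcal H(L,\nu)$ satisfies*

$$\min_{B(0,r)}H\le\gamma,\qquad H(\hat z)\ge\gamma+\frac{Lr^{1+\nu}}{32(T+1)^{(1+3\nu)/2}} .$$

*(b) Let $L>\mu$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is a quadratic in $\mathcal S(L,\mu)$ such that, for every method, an orthogonal change of variables turns it into a function $H$ whose minimizer $z_H$ satisfies $\|z_H\|=r$ and $\|\hat z-z_H\|\ge q^Tr/2$.*

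*Proof.* We may assume that there are exactly $T$ queries $y_1,\dots,y_T$. Put $y_{T+1}=\hat z$. We choose orthonormal vectors $e_1,\dots,e_K$ successively, with $e_k$ orthogonal to $y_1,\dots,y_{\min\{k,T+1\}}$. This is consistent provided that the answer at $y_k$ depends only on $e_1,\dots,e_k$.

(a) Take $K=T+1$ and $\rho=r/(8K^{3/2})$. Define

$$\varphi(z)=\max_{k\le K}\{\langle e_k,z\rangle-4\rho(k-1)\},\qquad\varphi_\rho(z)=\min_w\Big\{\varphi(w)+\frac{\|w-z\|^2}{2\rho}\Big\}.$$

The Moreau envelope $\varphi_\rho$ is convex and satisfies $\varphi-\rho/2\le\varphi_\rho\le\varphi$. Its gradient has norm at most $1$ and is $(1/\rho)$-Lipschitz. Its value and gradient at $y_k$ depend only on the restriction of $\varphi$ to $B(y_k,2\rho)$. On that ball, term $k$ exceeds all later terms, which gives consistency.

Let $\Lambda=L\rho^\nu/2$, $H=\Lambda\varphi_\rho$ and $\gamma=-\Lambda r/\sqrt K$. Since $\Lambda\min\{2,s/\rho\}\le Ls^\nu$ for $s>0$, we have $H\in\mathcal H(L,\nu)$. Moreover,

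$$H\Big(-\frac r{\sqrt K}\sum_ke_k\Big)\le\gamma,\qquad H(\hat z)\ge-4\Lambda\rho K=\gamma+\frac{\Lambda r}{2\sqrt K}.$$

Substituting $\Lambda$ and $\rho$ proves (a).

(b) Write $\xi_k=\langle e_k,z\rangle$ for $k\geq 1$, let $\xi_0>0$ be a constant, and take

$$H(z)=\frac{L-\mu}8\Big(\sum_{k=1}^K(\xi_k-\xi_{k-1})^2+(1-q)\xi_K^2\Big)+\frac\mu2\|z\|^2 .$$

The Hessian has its spectrum in $[\mu,L]$. At $y_k$ we have $\xi_l=0$ for $l\ge k$, which gives consistency. Since $q+q^{-1}=2+4\mu/(L-\mu)$, the minimizer is $z_H=\xi_0\sum_kq^ke_k$. Choose $\xi_0$ so that $\|z_H\|=r$. For large $K$,

$$\|\hat z-z_H\|^2\ge\xi_0^2\sum_{k=T+1}^Kq^{2k}\ge q^{2T}r^2/4 .$$

This proves (b). ∎

**Theorem 4.2.** *Fix $m\ge2$, the classes of the objectives, the radius $R$, the tolerances and an index $i$. Let $X=\mathbb R^n$. Consider a deterministic method that is given every $f_j$, $j\ne i$, explicitly, and that evaluates $f_i$ at most $T$ times. Suppose it performs one of the following tasks on all instances, in all dimensions.*

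*(a) It meets attainable levels up to $\varepsilon$, as in Theorem 3.7. Then, for the class $\mathcal H(L_i,\nu_i)$ and for the class $\mathcal S(L_i,\mu_i)$ with $\kappa_i\ge4$, respectively,*

$$T+1\ge\Big(\frac{L_iR^{1+\nu_i}}{32\varepsilon_i}\Big)^{2/(1+3\nu_i)},\qquad T\ge\frac{\sqrt{\kappa_i}}8\ln\frac{\mu_iR^2}{8\varepsilon_i}.$$

*(b) It performs task (a) of Corollary 3.9. Then*

$$T+1\ge\Big(\frac{L_iR^{1+\nu_i}}{128\varepsilon_i}\Big)^{2/(1+3\nu_i)}.$$

*(c) Under the hypotheses of Theorem 3.10, it returns a point that dominates $z_1$ and lies within $\varepsilon$ of some Pareto-optimal point. If $\kappa_i\ge4$ and $\varepsilon\le R/(16\kappa_i)$, then $T\ge\frac18\sqrt{\kappa_i}\ln(R/\varepsilon)$.*

*Proof.* Take the origin as starting point, and assume $L_i>0$, since otherwise there is nothing to prove. In each construction, the data given to the method do not depend on the vectors $e_k$, so Lemma 4.1 applies. We use the bound $\ln(1/q)\le4/\sqrt{\kappa_i}$, valid for $\kappa_i\ge4$.

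(a) Take $f_i=H$ with $r=R$. Let $c_i=\gamma$ in the first case and $c_i=\min H$ in the second. For $j\ne i$, take any admissible $f_j$ and $c_j=\max_{B(0,R)}f_j$. These levels are attainable. Lemma 4.1(a) gives the first bound. Lemmas 4.1(b) and 2.4(b) give $\varepsilon_i\ge\mu_iR^2q^{2T}/8$, and hence the second.

(b) Use Lemma 4.1(a) with $r=R/2$, and let $\Gamma$ be the gap guaranteed there. It suffices to show that $\varepsilon_i\ge\Gamma$. Suppose not, and put $h=\min\{R/4,(\Gamma-\varepsilon_i)/(8\Lambda)\}$. With an additional real variable $s$, define

$$f_i(z,s)=H(z)+4\Lambda s,\qquad f_j(z,s)=-2\varepsilon_js/h\quad(j\ne i).$$

Linear terms do not affect (2.1), so these objectives are admissible. The output $(\hat z,\hat s)$ lies in $B(0,R)$ and dominates the origin. Hence $0\le4\Lambda\hat s\le H(0)-H(\hat z)\le\Lambda R$, that is, $0\le\hat s\le R/4$.

Let $z^\circ$ minimize $H$ on $B(0,R/2)$. The point $(z^\circ,\hat s+h)$ lies in $B(0,R)$. Compared with the output, it improves each $f_j$ by $2\varepsilon_j$, and it improves $f_i$ by at least $\Gamma-4\Lambda h>\varepsilon_i$. This is a contradiction.

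(c) Use Lemma 4.1(b) with $r=R/\sqrt{\kappa_i}$, and put $M=8Rq^{-T}$. Define

$$f_i(z,s)=H(z)+\tfrac{\mu_i}2s^2,\qquad f_j(z,s)=\tfrac{\mu_j}2\big(\|z\|^2+(s-M)^2\big)\quad(j\ne i).$$

We have $H(0)-\min H\le\mu_iR^2/2$. Hence $G\ge-R^2/2$, and the output $(\hat z,\hat s)$ satisfies $|\hat s|\le R$.

Let $(z,s)$ be a Pareto-optimal point within $\varepsilon$ of the output. By convexity, it minimizes $(1-\lambda)f_i/\mu_i+\lambda f_j/\mu_j$ for some $\lambda\in[0,1]$. Thus $s=\lambda M$, and $|s|\le2R$ gives $\lambda\le q^T/4$. As a function of $z$, this combination is $1$-strongly convex and has gradient $\lambda z_H$ at $z_H$. Therefore $\|z-z_H\|\le\lambda r$, and

$$\varepsilon\ge\|\hat z-z\|\ge\frac{q^Tr}4=\frac{q^TR}{4\sqrt{\kappa_i}} .$$

Since $4\sqrt{\kappa_i}\le\sqrt{R/\varepsilon}$, we get $T\ln(1/q)\ge\frac12\ln(R/\varepsilon)$, and the claim follows. ∎

A deterministic method that always evaluates the objectives together must obey the largest of these lower bounds for every objective. For example, let $\kappa_1=4$ and $\kappa_2=10^8$, with $\varepsilon$ as in part (c) for $i=2$. In the worst case, such a method evaluates $f_1$ at least $1250\ln(R/\varepsilon)$ times. Theorem 3.10 needs at most $16\lceil5\ln(R/\varepsilon)\rceil$ evaluations of $f_1$, however large $\kappa_2$ is.

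## 5. Conclusion

For the convex problems considered here, each objective needs only as many evaluations, up to an absolute factor, as its own class requires in single-objective optimization. One scale-invariant projection method with $O(m)$ stored vectors underlies all the results.

The bounds are worst-case evaluation counts, and we have not tested the method numerically. Theorem 3.5 needs a radius bound, and the Pareto results also need the smoothness constants. We leave open whether these inputs can be removed without coupling the counts, and whether a similar separation holds for optimal second-order methods.
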